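# The Critical Estimator Gain for Controlling Markov Environments with Arbitrary No-Regret Automata

Claude

*Autonomous unpublished manuscript*

Witten's adaptive controller assigns a bandit automaton and a running estimate of discounted reward to each state of a finite Markov environment. This paper determines how quickly the estimates may move when nothing is known about the automata except that their average regret vanishes. Let $\gamma$ be the discount factor, let $\beta_n$ be the estimator gain on the $n$th visit to a state, and suppose that $n\beta_n\to c\in(0,\infty]$. If $c\le 1/\gamma$, then almost surely, at every state visited infinitely often, the estimate converges to the optimal value and the frequency of nonoptimal actions tends to zero. No ergodicity, added exploration, or separation of time scales is needed. If $c>1/\gamma$, there are a communicating environment, with action-dependent rewards, and no-regret automata for which, with probability arbitrarily close to one, the frequency of *optimal* actions tends to zero.

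## INTRODUCTION

A controller assembled from simpler learning devices can be analyzed in two ways. One may fix the learning rule of the devices and study the resulting recursion. Or one may specify only what each device achieves alone, and ask whether the connections turn this into a guarantee for the whole.

Witten (1977) took the second course. He placed an unspecified bandit automaton at each state and coupled the automata through the estimator now called TD(0) (Sutton, 1988). He proved that local equilibrium implies global optimality, and that local improvements are global improvements. Both theorems concern "mean states," in which the estimates equal the exact values of the current policy. To justify this idealization he required the automata to be much slower than the estimators. Convergence of the random process itself was not proved.

Most later work takes the first course. Konda and Borkar (1999) treat particular rules with a fast estimator. Bhatnagar *et al.* (2023) reverse the time scales for one of these rules, assuming that all state–action pairs are updated with positive frequency. Kumar *et al.* (2026) and Hamza and Chen (2026) obtain finite-time bounds for particular rules on a single time scale.

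Results for unspecified automata carry other restrictions. Even-Dar *et al.* (2009) supply them with exact action values. Kash *et al.* (2024) use sampled returns, and need slowly changing automata and a uniformly ergodic environment. Jin *et al.* (2021) treat episodic problems, using exploration bonuses and a regret guarantee weighted to match the estimator. Kash *et al.* (2020), for a scheme related to Witten's, assume a two-sided regret bound. With bandit feedback they obtain convergence in expectation when states are sampled uniformly, and they leave open a stronger guarantee along the controller's own trajectory. Closest to the present paper is the work of Kovařík and Lisý (2018) on finite trees of simultaneous-move games. There, no-regret automata with guaranteed exploration succeed when given plain averages of past payoffs, and can fail when given raw payoffs.

Here we find the boundary between success and failure for Witten's controller, running on a single trajectory with gains satisfying $n\beta_n\to c\in(0,\infty]$. Section 3 proves almost sure optimality, at the states visited infinitely often, for $c\le1/\gamma$. Its hypothesis on the automata is weaker than vanishing regret and admits standard rules for stationary bandits. The case $c=1$ is a counterpart, for environments with cycles, of the averaging theorem of Kovařík and Lisý.

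Sections 4–6 show that the constant $1/\gamma$ cannot be increased, even for automata with vanishing regret against every opponent. It is known that policy and value updates can cycle when their order is imposed from outside (Williams and Baird, 1993). In our examples the order is generated by the controller itself, and each automaton sees only its own rewards.

## 1. The Environment

The environment has finitely many states, each with a finite set of actions. Action $k$ in state $i$ produces a reward in $[0,1]$ and a new state, whose joint distribution depends only on $(i,k)$. The mean reward is $g_{ik}$, and the new state is $j$ with probability $p_{ijk}$. This includes Witten's model, in which the mean reward is attached to the state entered. The environment is *communicating* if every state can be reached from every other by suitable actions.

Fix $\gamma\in(0,1)$, and for a vector $e$ put
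$$Q_{ik}(e)=(1-\gamma)g_{ik}+\gamma\sum_j p_{ijk}e_j .$$
The optimal expected discounted rewards $e_i^*\in[0,1]$ are the unique solution of $e_i^*=\max_kQ_{ik}(e^*)$. Write
$$\Delta_{ik}=e_i^*-Q_{ik}(e^*)\ge0 .$$
Action $k$ is *optimal* at $i$ if $\Delta_{ik}=0$. A policy is optimal exactly when it uses only such actions.

A run is *asymptotically optimal* if, at each state visited infinitely often, the fraction of visits on which a nonoptimal action is taken tends to zero.

## 2. The Controller

Each state $i$ has an automaton $\mathrm{LA}_i$, with its own independent random numbers, and an estimate $e_i$, with any initial value in $[0,1]$. On the $n$th visit to $i$, $\mathrm{LA}_i$ chooses the action. If this yields reward $g$ and state $j$, the automaton is given the computed reward
$$g'=(1-\gamma)g+\gamma e_j ,$$
and the estimate is updated by
$$e_i\leftarrow(1-\beta_n)e_i+\beta_n g' .$$
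The *gains* $\beta_n\in(0,1]$ form a fixed sequence. This is the only change to Witten's design, in which the gain is constant.

To say what is required of an automaton, we consider it alone on a *task*. Before turn $n$ the task fixes, for each action $k$, a reward distribution on $[0,1]$ with mean $\mu_n(k)$. These may depend on the whole past and on outside random events, but not on random numbers that the automaton has yet to use. The automaton chooses $k_n$ and sees only a reward $X_n$ drawn from the corresponding distribution. Its *regret* is
$$\mathrm{Reg}_n=\max_k\sum_{t\le n}\mu_t(k)-\sum_{t\le n}X_t .$$
In the controller, $\mathrm{LA}_i$ faces a task with $\mu_n(k)=Q_{ik}(e)$, evaluated at the current estimates. If the visits to $i$ cease, we continue its task with zero rewards.

An automaton is *consistent* (Hannan consistent, or no-regret) if $\limsup \mathrm{Reg}_n/n\le0$ almost surely on every task. Consistent automata exist (Cesa-Bianchi and Lugosi, 2006, Chap. 6). The usual definition has realized rewards in place of their means, which makes no difference by the martingale strong law.

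We call an automaton *sound* if, almost surely on every task,
$$\liminf_{n}\frac1n\sum_{t\le n}X_t\ \ge\ \max_k\,\liminf_n\mu_n(k). \tag{1}$$
Every consistent automaton is sound. So are two familiar rules for stationary bandits (see Auer *et al.*, 2002). After trying each action once, UCB1 maximizes the sample mean plus $(2\log n/N)^{1/2}$, where $N$ is the number of previous choices of the action. The $\epsilon_n$-greedy rule maximizes the sample mean, except that with probability $\epsilon_n$ it chooses uniformly at random.

PROPOSITION 1. *UCB1 is sound. So is the $\epsilon_n$-greedy rule, if $\epsilon_n\to0$ and $\sum\epsilon_n=\infty$.*

*Proof.* Both rules choose every action infinitely often. For the second this follows from the Borel–Cantelli lemma. Under UCB1, an action chosen at most $N$ times would eventually outrank every action chosen more than $4N$ times, so all the counts would be bounded.

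Let $v$ be the right side of (1), which we may suppose positive, and let $0<v'<v$. By the martingale strong law, some action has sample mean above $v'$ from some turn $n_0$ onward. For any action $k$, consider the last turn up to $n$ at which it was chosen as a maximizer. If this turn is after $n_0$, and $k$ had then been chosen $N$ times, those $N$ rewards sum to at least $Nv'-(2n\log n)^{1/2}$. Summing over $k$ accounts for all turns except a bounded number and some of the $o(n)$ random ones. Hence $\sum_{t\le n}X_t\ge nv'-o(n)$. ∎

## 3. Optimality up to the Critical Gain

For $0<c<\infty$ define
$$\Phi(x)=1-(1-x)^{\max(c,1)},\qquad 0\le x\le1 .$$

LEMMA 1. *Let $n\beta_n\to c\in(0,\infty)$, and let $z_n=(1-\beta_n)z_{n-1}+\beta_ny_n$, where the $y_n$ are uniformly bounded.*

(a) *$\prod_{t=N+1}^n(1-\beta_t)=(N/n)^c+o(1)$ as $N\to\infty$, uniformly in $n\ge N$.*

(b) *If the $y_n$ are martingale differences, then $z_n\to0$ almost surely.*

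(c) *If $0\le y_n\le1$ and $\limsup n^{-1}\sum_{t\le n}y_t\le x\le 1$, then $\limsup z_n\le\Phi(x)$.*

*Proof.* Part (a) follows by taking logarithms. In (b), $\sum\beta_ny_n$ converges almost surely because $\sum\beta_n^2<\infty$, and Kronecker's lemma applies because $\sum\beta_n=\infty$.

For (c), the weight of $y_t$ in $z_n$ is $\beta_t\prod_{s=t+1}^n(1-\beta_s)$. For fixed $\theta>0$, its ratio to $w_t=ct^{c-1}/n^c$ tends to 1 uniformly over $\theta n\le t\le n$. Under either system of weights, the earlier terms have total weight $\theta^c+o(1)$. Letting $\theta\to0$ gives
$$z_n=\sum_{t\le n}w_ty_t+o(1).$$
If $c\ge1$, the $w_t$ are nondecreasing. The sum is then largest when $y_t=1$ on the last $(x+o(1))n$ turns, which gives $1-(1-x)^c+o(1)$. If $c<1$, the $w_t$ decrease. For any $x'>x$ we have $\sum_{s\le t}y_s\le x't+O(1)$, so summation by parts bounds the sum by $x'\sum w_t+O(w_1)=x'+o(1)$. ∎

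By (c) with $x=0$, altering the inputs on a set of turns of density zero has no effect in the limit.

THEOREM 1. *Consider any environment and any sound automata, and suppose that $n\beta_n\to c\in(0,\infty)$. Let $D(c)$ be the largest root in $[0,1]$ of $D=\Phi(\gamma D)$. Almost surely, at every state $i$ visited infinitely often,*
$$e_i^*-D(c)\le\liminf e_i\le\limsup e_i\le e_i^*,\qquad \limsup_n\frac1n\sum_{t\le n}\Delta_{ik_t}\le\gamma D(c),$$
*where $k_t$ is the action taken on the $t$th visit. If $c\le1/\gamma$, then $D(c)=0$, so that $e_i\to e_i^*$ at these states and the run is asymptotically optimal.*

*Proof.* Let $I$ be the random set of states visited infinitely often, and put
$$U=\max_{j\in I}\limsup\,(e_j-e_j^*)^+,\qquad D=\max_{j\in I}\limsup\,(e_j^*-e_j)^+ .$$
By Lemma 1(b), $e_i$ differs by $o(1)$ from the output of the same recursion driven by the means $\mu_n(k_n)$.

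We first dispose of $U$ by a contraction argument of the kind used for Q-learning (Tsitsiklis, 1994). Let $i\in I$. Eventually every action taken at $i$ is one that is taken there infinitely often. By the conditional Borel–Cantelli lemma, all possible successors under such an action lie in $I$. Thus
$$\mu_n(k_n)\le e_i^*-\Delta_{ik_n}+\gamma U+o(1).$$
It follows that $U\le\gamma U$, so $U=0$. Writing $y_n=e_i^*-\mu_n(k_n)$, we obtain
$$\Delta_{ik_n}-o(1)\le y_n\le1 . \tag{2}$$

Next we claim that
$$\limsup_n\frac1n\sum_{t\le n}y_t\le\gamma D. \tag{3}$$
Soundness does not give this directly, because an optimal action may lead outside $I$, where the estimates can remain too low. Fix a set $J$ containing $i$ and a time $t_0$. Modify the controller so that, from time $t_0$ on, $\mathrm{LA}_i$ receives reward 1 whenever its action leads outside $J$. Run the two controllers on the same random numbers. They coincide on the event $E$ that, in the original run, $I=J$ and all states from time $t_0$ on belong to $J$.

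In the modified task, the mean reward of action $k$ after time $t_0$ is at least $Q_{ik}(\tilde e)$, where $\tilde e_j=e_j$ for $j\in J$ and $\tilde e_j=1\ge e_j^*$ otherwise. On $E$, the lower limit of this quantity for an optimal $k$ is at least $e_i^*-\gamma D$. Soundness on the modified task, with the martingale strong law, gives (3) almost surely on $E$. The countably many events $E$ cover $\{i\in I\}$, which proves the claim.

By (2), replacing $y_n$ by $y_n^+$ changes it by $o(1)$. Lemma 1(c) and (3) therefore give $\limsup(e_i^*-e_i)\le\Phi(\gamma D)$, and so
$$D\le\Phi(\gamma D).$$
Since $\Phi$ is continuous and $\Phi(\gamma)<1$, this implies $D\le D(c)$. The bound on the $\Delta_{ik_t}$ follows from (2) and (3).

Finally, if $c\le1/\gamma$ and $0<x\le1$, the strict Bernoulli inequality gives
$$1-\Phi(\gamma x)\ge(1-\gamma x)^{1/\gamma}>1-x .$$
Hence $D(c)=0$. ∎

If the environment is communicating and the automata try every action infinitely often, as those of Proposition 1 do, then $I$ contains all the states.

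## 4. Scripted Automata

To prove a converse we need consistent automata whose behavior can be prescribed. We use automata which follow a plan while testing it at random, a device also used by Kovařík and Lisý (2018).

A *script* is a fixed sequence of actions. At turn $n$ a *scripted automaton* takes the $n$th action of its script, except that with probability $n^{-1/2}$ it *probes*, choosing uniformly at random. Almost surely it makes $O(n^{1/2})$ probes in $n$ turns.

LEMMA 2. *Suppose that in a controller with scripted automata, almost surely, every state is visited infinitely often and has $\limsup\mathrm{Reg}_n/n\le0$. Then for every $\zeta>0$ there are consistent automata which produce the same run with probability at least $1-\zeta$.*

*Proof.* An automaton with $m$ actions can compute
$$S_n=\max_k\sum_{t\le n}m\,t^{1/2}X_t\,\mathbf 1[\text{turn } t \text{ is a probe of } k]-\sum_{t\le n}X_t .$$
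The $t$th term of the first sum has conditional mean $\mu_t(k)$ and conditional variance at most $mt^{1/2}$. Since $\sum t^{1/2}/t^2<\infty$, we have $S_n-\mathrm{Reg}_n=o(n)$ almost surely on every task.

In the given controller, therefore, $S_n^+/n\to0$ almost surely at each state. By Egorov's theorem there are constants $\psi_n\to0$ such that, with probability at least $1-\zeta$, $S_n\le n\psi_n$ for all $n$ and all states.

Let each automaton behave as before until this inequality first fails, and then change permanently to a fresh consistent automaton. On any task, it has $\limsup\mathrm{Reg}_n/n\le0$ almost surely, whether or not the change occurs. ∎

## 5. Failure above the Critical Gain

THEOREM 2. *Let $n\beta_n\to c$, where $1/\gamma<c<\infty$. There is a communicating environment, depending only on $c$ and $\gamma$, with the following property. For any initial estimates and any $\zeta>0$, there are consistent automata for which, with probability at least $1-\zeta$, the fraction of time steps on which an optimal action is taken tends to zero.*

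It is convenient to work with the *deficits* $\delta_j=1-e_j$. Put $\phi=1-\gamma$. The *price* of an action is $\phi(1-g_{ik})$, and can be given any value in $[0,\phi]$ by a deterministic reward. Its *loss* is
$$1-Q_{ik}(e)=\text{price}+\gamma\sum_jp_{ijk}\delta_j .$$

The idea is as follows. Suppose a state has many successors of deficit $d$, which are brought close to zero one at a time. An automaton that always chooses the good successor beats every fixed action by nearly $\gamma d$ per turn. It can spend this margin on a short run of bad actions without incurring regret. The estimator weights these latest turns $c$ times as heavily as a plain average would, so the state is left with deficit nearly $c\gamma d>d$. We must repeat this amplification forever along a single trajectory.

*Proof.* **Constants.** Choose the following, in order.

1. Numbers $q\in(0,1)$ and $0<\epsilon<\min(\frac12,\phi)$ such that, with $\kappa=\gamma q$, we have $\lambda=c\kappa(1-\epsilon)^5>1$.
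2. An integer $K\ge1/\epsilon$, and $R_0>1$ with $R_0^{-c}\le\phi\epsilon/8$.
3. An integer $L\ge2$ with $\gamma^L\le\phi\epsilon/2$ and $\kappa\lambda^L\ge20R_0^2$.
4. A number $a\in(0,\phi/4]$ so small that, with $d_\ell=a\lambda^\ell$ and $\theta_\ell=\kappa(1-\epsilon)^3d_{\ell-1}/\phi$,
$$1-\bigl(1+(1-\epsilon)\theta_\ell\bigr)^{-c}\ge c(1-\epsilon)^2\theta_\ell\qquad(1\le\ell\le L). \tag{4}$$
5. The numbers $u=\epsilon a$, $\eta=\kappa u$, $b_\ell=u+a\gamma^\ell$, and $R\ge1/\epsilon$ with $R^{-c}\le\phi u$.

**The environment.** There are a *hub* $h$, where the run starts, and two identical *halves*. Each half has layers $0,1,\dots,L$. Layer 0 consists of one *stop* state and $K^L$ *pulse* states. Every other layer has $K$ states, numbered $1,\dots,K$. State 1 of layer $L$ is the *top* of its half.

A *link* to $j$ is an action of price 0 which leads to $j$ with probability $q$ and to $h$ otherwise. The actions are these.

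- A state in layer $\ell\ge1$ has a link to each state in layer $\ell-1$ of its half. A state in layer 0 has a link to the top of the other half.
- Each state other than $h$ has an *exit*, which leads to $h$. Its price is $a$ at a stop, $3a$ at a pulse, and $\phi$ elsewhere.
- The hub has a link to one of the stops, and a *rest* of price $\phi\eta$ which leads to $h$. For each other state, it has a *dispatch* of price $\phi$ leading there.

The environment is communicating. Every state has a link, so $e^*\equiv1$ and only links are optimal. By Lemma 2, it suffices to find scripts under which, almost surely, all states are visited infinitely often, all have $\limsup \mathrm{Reg}_n/n\le0$, and the fraction of steps that are rests tends to one.

**The schedule.** We first describe an ideal flow in which visits are divisible. Each state other than $h$ has a *setting*, which is one of its actions and is initially the exit. The instruction "$i$ plays $k$ with size $N$" changes the setting of $i$ to $k$ and creates a *block*. The *route* of the block is the path $i=i_0,i_1,\dots$ obtained by following settings until an exit is met. The block advances the *nominal count* of $i_s$, initially zero, by $q^sN$. The interval so covered is labeled with the setting of $i_s$.

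The blocks are grouped in rounds $r=1,2,\dots$, in which the halves are alternately *active* and *idle*. Round $r$ has scale $n_r=\Gamma^r$, and we write $P=(R+C)n_r$. The constants $C$ and $\Gamma$ are fixed below. A round has three stages.

(A) Each active pulse plays its exit with size $P$. The active stop plays its exit with size $n_{r+2}$.

(B) In the idle half, let $v_0$ be the stop, $v_\ell$ state $K$ of layer $\ell$ for $0<\ell<L$, and $v_L$ the top. For $\ell=1,\dots,L$ in turn, $v_\ell$ plays its link to $v_{\ell-1}$ with size $Rn_r$.

(C) In the active half, call $\mathrm{Select}(L,K)$, and then close the open pulse.

A pulse is *opened* by playing its link with size $2R_0P$, and *closed* by playing its exit with size $4R_0^2P$. A call $\mathrm{Select}(\ell,s)$ has a size $N$ and proceeds as follows.

1. For $s'=1,\dots,K$, do (i) and then (ii).
   - (i) If $\ell>1$, call $\mathrm{Select}(\ell-1,s')$, and let the *target* be state $s'$ of layer $\ell-1$. If $\ell=1$, close the open pulse, if any, open a pulse not yet opened in this round, and let it be the target.
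   - (ii) Each state of layer $\ell$ plays its link to the target with size $N$.
2. Each state of layer $\ell$ other than $s$ plays its exit with size $\theta_\ell KN$.

Exactly $K^L$ pulses are opened. A route containing a link is a final segment of a path which descends the active layers, passes the open pulse, and ends with $v_L,\dots,v_0$. Thus all routes are finite simple paths.

The blocks of steps 1(ii) and 2 *belong* to the call. Define the size $N$ of a call by letting $N/R$ equal $n_r$ plus the total size of all blocks belonging to calls begun earlier in the round. Recursively, each $N$ is a fixed multiple of $n_r$. Let $Cn_r$ be the total size of the blocks belonging to calls.

Apart from the stop's block in (A), every block of round $r$ now has a size which is a fixed multiple of $n_r$, independent of $\Gamma$. Let $\Gamma-1$ be the sum of these multiples. The following facts about nominal counts result.

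- At the start of round $r\ge3$ all counts are at least $n_{r-2}$, and all except those of the stops are at most $n_r$. At its end all are $O(n_r)$.
- When a call of size $N$ begins, the counts in its layer are at most $N/R$. During the call, only blocks belonging to it visit that layer.
- The idle stop's count grows by at most $n_{r+1}$ in round $r$.

The $n$th action in the script of a state other than $h$ is the label of the point $n$. The hub's script for round $r$ begins with $\lceil rn_r\rceil$ rests. Then, for each block in order, it has $\lceil N\rceil$ dispatches to the first state of the route, where $N$ is the block's size.

**The run follows the schedule.** The *period* of a block extends from the hub's first turn assigned to it until the hub's first turn assigned to the next block. We regard the rests of a round as one block with an empty route.

Consider the end of a period in round $r$, at time $t$. The hub has had $O(rn_r)$ turns, and any step from another state reaches the hub with probability at least $1-q$. Hence, almost surely, $t=O(rn_r)$.

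For $j\ne h$, let $\nu_j$ and $\bar\nu_j$ be the actual and nominal counts, and let $H_j$ be the total size of the blocks so far that start at $j$. Let $F_{ij}(x)$ be the length of the part of $(0,x]$ which is labeled, at state $i$, with the link to $j$. Then
$$\bar\nu_j=H_j+q\sum_{i\ne h}F_{ij}(\bar\nu_i),\qquad \nu_j=H_j+q\sum_{i\ne h}F_{ij}(\nu_i)+O(t^{2/3})$$
almost surely. The error consists of $O(t^{1/2})$ from probes, $O(\log t)$ from rounding at the ends of blocks, and a martingale with bounded increments from the outcomes of links. Since $\sum_j|F_{ij}(x)-F_{ij}(y)|\le|x-y|$, subtraction gives
$$(1-q)\sum_j|\nu_j-\bar\nu_j|=O(t^{2/3})=o(n_r).$$

Thus, in each period, each state other than $h$ has its nominal number of visits and uses its setting, up to $o(n_r)$ exceptions. Its gains are $O(1/n_r)$, so the exceptions alter its deficit by $o(1)$. By Lemma 1(b), so does the noise. With Lemma 1(a), we obtain the following rule, valid up to $o(1)$ as $r\to\infty$.

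(∗) *During a period, a state other than $h$ which is off the route keeps its deficit. If a state on the route starts with deficit $\delta$, and its setting has loss at most (at least) $y$ throughout, then its deficit is at most (at least) $\rho\delta+(1-\rho)y$. Here $\rho$ is the $c$th power of the ratio of its starting count to its current count.*

Up to the end of round $r$, only $O(n_r)$ steps are not rests, while at least $(r-1)n_{r-1}(1-o(1))$ rests precede that round. Hence the fraction of steps that are rests tends to one. It remains to bound the regrets.

Lemma 1 gives $\limsup\delta_h\le\phi\eta+\gamma\limsup\delta_h$, so $\limsup\delta_h\le\eta\le u$. From now on, inequalities for deficits and losses are understood up to $o(1)$. These errors do not accumulate: a round has a fixed number of blocks, and the argument for round $r$ uses only rounds $r-1$ and $r$.

An exit has loss between its price and its price plus $u$. A link to $j$ has loss $\kappa\delta_j+\gamma(1-q)\delta_h$, which is at most $\gamma\max(\delta_j,u)$. The script of a stop consists of exits, so its deficit lies between $a=d_0$ and $a+u=b_0$.

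**Deficits left by exits.** Stage (A) multiplies a pulse's count by at least $R$. By (∗), its deficit then lies between $3a(1-R^{-c})\ge2a$ and $R^{-c}+3a+u\le4a$.

Before a pulse is closed, its count is at most $n_r+P+2R_0P+Cn_r\le4R_0P$. Closing multiplies this count by at least $R_0$, and leaves a deficit of at least $3a(1-R_0^{-c})\ge2a$.

Before step 2 of a call, the counts in its layer are at most $(1+\epsilon)KN$. That step multiplies the count of each exiting state by at least $1+(1-\epsilon)\theta_\ell$. By (∗) and (4), it leaves a deficit of at least
$$\phi c(1-\epsilon)^2\theta_\ell=\lambda d_{\ell-1}=d_\ell. \tag{5}$$

The last call at layer $\ell$ in a round is $\mathrm{Select}(\ell,K)$. So at the start of the next round, in the half that is now idle, all pulses have deficit at least $2a$, and states $1,\dots,K-1$ of layer $\ell$ have deficit at least $d_\ell$. These states stay off all routes in that round, except for the top, which first appears in (B).

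**Deficits left by links.** Call a visit *greedy* if its action has the least current loss, up to $o(1)$. We show that all scheduled uses of links are greedy.

In (B), the block of $v_\ell$ multiplies its count by at least $R$. By induction on $\ell$, starting from $\delta_{v_0}\le b_0$, it leaves
$$\delta_{v_\ell}\le R^{-c}+\gamma b_{\ell-1}\le b_\ell .$$
Later blocks of the round preserve these bounds, by (∗). Now $b_0\le2a$, and $b_\ell\le a\le d_\ell$ for $\ell\ge1$. Thus $v_{\ell-1}$ has the least deficit in its layer. The link to it also has less loss than the exit, so it is greedy.

Opening a pulse multiplies its count, at most $2P$, by at least $R_0$. It leaves a deficit of at most
$$4aR_0^{-c}+\gamma b_L\le\tfrac12\phi u+\gamma u+\tfrac12\phi u=u .$$
The pulse's link has loss at most $\gamma b_L\le u$. It is therefore greedy, and the bound $u$ persists while the pulse is open.

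We next verify, by induction on $\ell$, that throughout step 1(ii) of a call at layer $\ell$,
$$\text{the target has deficit}\le u,\quad\text{and all other states of layer }\ell-1\text{ have deficit}\ge d_{\ell-1}. \tag{6}$$
We also verify that (6), for the last target, persists during all blocks from higher layers until the next call at layer $\ell$.

Both assertions have been shown for $\ell=1$. Suppose they hold for $\ell$. Then every scheduled link from layer $\ell$ is greedy and has loss at most $\gamma u$. Step 1 of $\mathrm{Select}(\ell,s)$ multiplies the counts in that layer by at least $R$, leaving deficits of at most $R^{-c}+\gamma u\le u$. Step 2 raises all but that of state $s$ to at least $d_\ell$, by (5). Until the next call at layer $\ell$, routes from above meet this layer only at $s$, whose setting is its link to the last target. By (∗), all these bounds persist. Since calls at layer $\ell$ occur only within calls at layer $\ell+1$, both assertions follow for $\ell+1$.

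**Regret.** By the martingale strong law, we may measure the regret against a fixed action by summing the loss of the action taken minus the loss of that fixed action. A greedy visit contributes at most $o(1)$.

In (A), the exits have loss at most $4a$, while the link to the idle top has loss at least $\kappa d_L\ge20R_0^2a$. These visits are greedy, and each gains at least $16R_0^2a$ on the link.

Three kinds of scheduled visit to states other than $h$ remain. Each uses an exit, so only regret against links can increase. In each case an earlier gain covers the increase.

1. *Closing a pulse* costs at most $4a\cdot4R_0^2P$. The pulse gained at least this much in (A).
2. *The idle stop* loses at most $4an_{r+1}$ in round $r$. It gained at least $16R_0^2an_{r+1}$ in stage (A) of round $r-1$.
3. *Step 2 of a call* costs a state at most
$$\theta_\ell KN(1+\epsilon)\phi\le KN\kappa(1-\epsilon)^2d_{\ell-1}.$$
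The $K$ targets of the call are distinct. By (6), the state's gain on any fixed link during step 1 was at least
$$(K-1)N\kappa(d_{\ell-1}-u)\ge KN\kappa(1-\epsilon)^2d_{\ell-1}.$$

No gain is used twice. At any time in round $r$, the regret at a state other than $h$ is therefore at most $O(1)+\sum_{r'\le r}o(n_{r'})=o(n_r)$. Its count is at least $(1-o(1))n_{r-2}$, so $\limsup\mathrm{Reg}_n/n\le0$.

At the hub, the rest has loss at most $\eta$, the link at least $\kappa a>\eta$, and each dispatch at least $\phi>\eta$. Rests are thus greedy, and the other turns have density zero. Lemma 2 completes the proof. ∎

## 6. Effects of Fast Estimation

There remains the case $n\beta_n\to\infty$. It includes Witten's constant gain and the gains $n^{-\omega}$ with $0<\omega<1$. Here a vanishing fraction of the turns can control an estimate, and two states suffice.

THEOREM 3. *If $n\beta_n\to\infty$, the conclusion of Theorem 2 holds in a deterministic communicating environment with two states and two actions, depending only on $\gamma$.*

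*Proof.* Let $\eta=\gamma\phi/6$. Each of the states $h$ and $f$ has a link of price 0, which now leads to the other state with certainty. State $h$ has a rest of price $\phi\eta$, and $f$ has an exit of price $\phi$; both lead to $h$. Only links are optimal. The run starts at $h$.

Put $c_r=\inf_{n\ge2^r}n\beta_n$, $\rho_r=\max(c_r^{-1/2},2^{-r/3})$, and $w_r=\rho_r2^r$. Then $\rho_r\to0$ and $\rho_rc_r\to\infty$. Round $r$ of the script of $h$ consists of $2^r$ links followed by $r2^r$ rests, and ends at its turn $r2^{r+1}$. The script of $f$ has exits in the windows $|n-2^{r+1}|\le2w_r$, for those $r$ with $\rho_r\le\frac14$, and links elsewhere.

Almost surely the fraction of steps that are rests tends to one. At $f$ the link is always the better action, and exits have density zero, so the regret there is $o(n)$. By Lemma 2, it suffices to show that the rest is the better action at all but a vanishing fraction of the turns for which it is scripted.

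By the end of round $r$, state $h$ has made $O((r2^r)^{1/2})=o(w_r)$ probes. For large $r$, the count of $f$ therefore stays within $w_r$ of $2^{r+1}$ during the scripted rests. The gains it has already used in the window sum to at least $(w_r-1)c_r/2^{r+2}$, which tends to infinity. Hence
$$\delta_f\ge\phi\,(1-o(1)-Z),$$
where $Z$ is the total weight in the current estimate of the probes made by $f$ in this window. (Set $Z=0$ if the count is outside the window.) The count of $f$ at a given turn of $h$ depends only on the random numbers of $h$. Conditioning on these gives $\mathrm E[Z]\le2^{-r/2}$.

Now let $x=(\delta_h-\eta)^+$. A rest with gain $\beta$ multiplies $x$ by $1-\phi\beta$, and a probe leaves it at most $(1-\phi\beta)x+\beta$. The gains over the first fraction $\rho_r$ of the scripted rests, rounded up, sum to at least $\rho_rc_r/2$. After those turns,
$$x\le o(1)+Z',$$
where $Z'$ is the contribution of the probes made since the scripted rests began, and $\mathrm E[Z']\le2^{-r/2}/\phi$.

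By Markov's inequality, the expected fraction of the scripted rests of round $r$ at which $Z>\frac14$ or $Z'>\eta$ is $O(2^{-r/2})$. This is summable, so the fraction tends to zero almost surely. Thus, at all but a vanishing fraction of these turns, $\delta_f\ge\phi/2$ and $\delta_h\le3\eta$. The rest then has loss at most $3\eta=\gamma\phi/2\le\gamma\delta_f$, which is the loss of the link. ∎

## 7. Conclusions

For gains with $n\beta_n\to c\in(0,\infty]$, Theorems 1–3 show that the following are equivalent:

(i) $c\le1/\gamma$;

(ii) the run is almost surely asymptotically optimal for every environment and all sound automata;

(iii) the run is almost surely asymptotically optimal for every communicating environment and all consistent automata.

Witten's controller can therefore be justified without passing to mean states and without knowing how its automata work. The design rule that results differs from his. Where he asked for estimators much faster than the automata, interchangeable automata require the time constant $1/\beta_n$ to be, asymptotically, at least the fraction $\gamma$ of a state's whole experience. This does not contradict his improvement theorem, since a consistent automaton need not improve its policy at every change.

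The results concern limiting frequencies and give no rate of convergence. The counterexamples use specially constructed automata, action-dependent rewards, and environments which are not ergodic under every policy. They do not show that any standard bandit rule fails when $c>1/\gamma$. They show that a proof of its success in all environments must use more than vanishing regret.
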